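\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Hilbert}{\mathbb{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Rdm}{\mathfrak{R}}
\newcommand{\pdiff}{\Phi_{\mathrm{diff}}(P_S)}
\newcommand{\dstar}{d^*_{\Phi,S}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\E}{E}

\title{An Elementary Proof of the Generalization Bound\\
for Shapelet-based Multiple-Instance Learning}
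\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalization bound of Suehiro, Hatano,
Takimoto, Yamamoto, Bannai and Takeda for convex combinations of
infinitely many shapelet-based classifiers.
The only results we quote are Sauer's lemma and the textbook margin bound.
A count of pairings replaces the Gaussian and spectral analysis of the
original proof, and a telescoping sum replaces the VC theory of
large-margin hyperplanes.
The argument covers all three cases of the theorem and gives explicit
constants. It also improves the estimate of the VC dimension in the
theorem from $O((R/\mu^*)^2)$ to $2R/\mu^*$, where $R$ bounds the norms of
the feature vectors and $\mu^*$ is a margin parameter of the sample.
\end{abstract}

\section{Introduction}
In Multiple-Instance Learning (MIL), introduced by \citet{Dietterich97},
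a label is attached to a finite set of instances, called a bag.
A bag $B$ is often scored by its best match with a vector $\bu$,
called a \emph{shapelet}, under a feature map $\Phi$:
\begin{align}\label{eq:single}
 h_\bu(B)=\max_{x\in B}\langle \bu,\Phi(x)\rangle .
\end{align}
MI-SVM \citep{Andrews02} learns one such score.
A richer hypothesis \citep[see][]{Chen06} is a weighted average of several:
\begin{align}\label{eq:multi}
 g(B)=\sum_{\bu} w_\bu h_\bu(B),\qquad w_\bu\ge 0,\quad \sum_\bu w_\bu=1 .
\end{align}

\citet[Theorem~2]{Suehiro18} proved a margin bound for (\ref{eq:multi})
in which the shapelets range over any subset of the unit ball of a
Hilbert space.
Their proof groups the shapelets according to the instances that attain
the maxima in the training bags.
It passes from the Rademacher to the Gaussian complexity,
diagonalizes a kernel matrix for each group, and estimates the moment
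generating function of a Gaussian quadratic form.
The groups are then counted through Voronoi diagrams, duality and
Sauer's lemma. Finally, the resulting VC dimension is bounded by a
theorem on large-margin hyperplanes.

\subsection{Our Contributions}
We keep the grouping and the use of Sauer's lemma, both of which are
ideas of \citet{Suehiro18}, and show that the other machinery is
unnecessary.

First, we bound the Rademacher complexity directly by expanding a single
even moment. Every coefficient in the expansion is $0$ or $1$, so each
kernel value can be replaced by its upper bound $R^2$.
The kernel then disappears, and it remains to count pairings.
No Gaussian variable, eigenvalue or integral is involved.

Second, we show that all three cases of the theorem are bounds on the
dimension of a linear space.
The new observation concerns the case of an arbitrary feature map.
A shapelet places the training instances in the interval $[-R,R]$.
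The walls of the cell containing the shapelet correspond to
non-overlapping subintervals, and there are at least as many walls as
dimensions. If each subinterval has length at least $\mu^*$,
the dimension is therefore at most $2R/\mu^*$.
This is stronger than the quadratic bound in the original theorem.

\subsection{Comparison to Related Work}
The bound has a preliminary version for time series \citep{Suehiro17}
and a journal version \citep{Suehiro20}, and both also go through the
Gaussian complexity. We know of no other published proof.

Covering numbers give bounds for (\ref{eq:single}) and related classes
without a VC dimension \citep{Sabato12,Vardi22,Attias21}.
These bounds contain extra logarithmic factors in the sample size,
and so they do not imply the theorem.
A refined multiscale argument, based on successively finer partitions,
appears in recent work on $k$-means \citep{KMeans27}.
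The proof below needs neither covering numbers nor chaining.

\subsection{Connection between MIL and Multiple Kernel Learning}
Once an instance is chosen from each training bag, the kernel on instances
becomes a kernel on these bags. On the sample, every hypothesis
(\ref{eq:single}) is thus linear for one of finitely many kernels,
as in multiple kernel learning.
For that problem, \citet{Cortes10} used even moments to obtain a bound
that grows as the square root of the logarithm of the number of kernels.
Lemma~\ref{lem:moment} is their argument, which goes back to the classical
proof of Khintchine's inequality, shortened by using a uniform bound on
the kernel values. We prove it in full.
One could instead use a bound for unions of classes
\citep[e.g.,][]{Golowich18}, at the price of a concentration inequality
and a tail integration.

\section{Preliminaries}
We follow the notation of \citet{Suehiro18}.
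Let $\Phi:\calX\to\Hilbert$ map an instance space into a real Hilbert
space with norm $\|\cdot\|$.
Bags are nonempty finite subsets of $\calX$.
The sample $S=((B_1,y_1),\dots,(B_m,y_m))$ consists of independent draws
from a distribution $D$ on bags with labels in $\{-1,1\}$, and
$P_S=B_1\cup\dots\cup B_m$.
For a fixed nonempty set $U\subseteq\Hilbert$, put
$H_U=\{h_\bu\mid \bu\in U\}$. Its convex hull $\conv(H_U)$ consists of the
hypotheses (\ref{eq:multi}) with shapelets in $U$.
The generalization error and the empirical margin loss are
\[
 \calE_D(g)=\Pr_{(B,y)\sim D}[\sign(g(B))\ne y],\qquad
 \calE_\rho(g)=\frac1m\bigl|\{i\mid y_ig(B_i)<\rho\}\bigr|,
\]
where $\sign(0)=1$.

\section{Generalization Bound of the Hypothesis Class}
The bound involves two parameters of the difference set
\[
 \pdiff=\{\Phi(x)-\Phi(x')\mid x,x'\in P_S,\ x\ne x'\}.
\]
The first, $\dstar$, is the VC dimension on $\pdiff$ of the class
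$F_U=\{\bv\mapsto\sign\langle\bu,\bv\rangle\mid\bu\in U\}$.

For the second, remove from $\Hilbert$ the hyperplanes $\bv^\perp$ for all
nonzero $\bv\in\pdiff$. What remains is a finite disjoint union of open
convex cones, called \emph{cells}.
For each cell $I$, fix any inclusion-minimal set $V_I\subseteq\pdiff$ with
$I=\{\bu\mid\langle\bu,\bv\rangle>0\text{ for all }\bv\in V_I\}$, and put
\[
 \mu^*=\min_{I:\,I\cap U\ne\emptyset}\ \sup_{\bu\in I\cap U}\
 \min_{\bv\in V_I}\ \langle\bu,\bv\rangle .
\]
If no cell meets $U$, we set $\mu^*=0$ and $R/\mu^*=\infty$.%
\footnote{Open cells are used by \citet{Suehiro20} and closed ones by
\citet{Suehiro18}. A cell and its closure have the same minimal sets $V_I$,
while boundary points and lower-dimensional cones have margin $0$.
Thus using closed cones, or including cells that miss $U$, can only
decrease $\mu^*$, and Theorem~\ref{theo:main} holds under these
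conventions as well.}

We prove the following explicit form of Theorem~2 of \citet{Suehiro18}.

\begin{theo}\label{theo:main}
Assume that $\|\Phi(x)\|\le R$ for all $x\in\calX$ and $\|\bu\|\le1$ for
all $\bu\in U$. Fix $\rho>0$ and $\delta\in(0,1)$.
With probability at least $1-\delta$, every $g\in\conv(H_U)$ satisfies
\begin{align}\label{eq:main}
 \calE_D(g)\le\calE_\rho(g)
 +\frac{4R}{\rho}\sqrt{\frac{1+2\dstar\ln|P_S|}{m}}
 +3\sqrt{\frac{\ln(2/\delta)}{2m}} .
\end{align}
Moreover, the following hold for every sample.
\begin{enumerate}
\item[(i)] For any $\Phi$, we have $\dstar\le 2R/\mu^*$, and hence
 $\dstar\le4(R/\mu^*)^2$.
\item[(ii)] If $\calX\subseteq\Real^\ell$ and $\Phi$ is the identity,
 then also $\dstar\le\ell$.
\item[(iii)] If $\calX\subseteq\Real^\ell$, the kernel
 $\langle\Phi(z),\Phi(x)\rangle$ is a decreasing function of
 $\|z-x\|_2$, and $U\subseteq\{\Phi(z)\mid z\in\Real^\ell\}$,
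 then also $\dstar\le\ell+1$.
\end{enumerate}
In particular, $\dstar=O(\min((R/\mu^*)^2,\ell))$ in cases (ii) and (iii).
\end{theo}
The complete proof is in Appendix~\ref{sec:proof}.

\paragraph{Comparison with the existing bounds}
The original statement treats $\delta$ as a constant and reads
\begin{align}\label{eq:orig}
 \calE_D(g)\le\calE_\rho(g)
 +O\left(\frac{R\sqrt{\dstar\log|P_S|}}{\rho\sqrt m}\right).
\end{align}
This follows from (\ref{eq:main}) whenever $\dstar\ge1$.
Indeed, in that case $|P_S|\ge2$, so $1\le2\dstar\ln|P_S|$.
The last term of (\ref{eq:main}) is then absorbed if $\rho\le R$, while
$\calE_\rho(g)=1$ if $\rho>R$.
In the degenerate case $\dstar=0$, the product $\dstar\log|P_S|$ in
(\ref{eq:orig}) has to be read as $1$, since even a single bag with a
random label produces a sampling error of order $1/\sqrt m$.
By (i), the factor $\sqrt{\dstar}$ is $O(\sqrt{R/\mu^*})$, where the
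original theorem gives $O(R/\mu^*)$.

\section{SL by MIL}
In Shapelet Learning (SL), a time series of length $L$ is treated as the
bag of its windows of length $\ell$. Then $|P_S|\le m(L-\ell+1)$, and
Theorem~\ref{theo:main} gives the time-series bound of \citet{Suehiro18}
with explicit constants.

\begin{coro}
Under the assumptions of Theorem~\ref{theo:main}, for a sample of $m$ time
series of length $L$, with probability at least $1-\delta$ every
$g\in\conv(H_U)$ satisfies
\[
 \calE_D(g)\le\calE_\rho(g)
 +\frac{4R}{\rho}\sqrt{\frac{1+2\dstar\ln(m(L-\ell+1))}{m}}
 +3\sqrt{\frac{\ln(2/\delta)}{2m}} .
\]
\end{coro}

\appendix
\section{Supplementary materials}
\subsection{Proof of Theorem~\ref{theo:main}}\label{sec:proof}

\begin{defi}[The set $\Theta$ of selections]
Fix an ordering of $P_S$. For $\bu\in U$, let
$\theta_\bu=(x_1,\dots,x_m)$, where $x_i$ is the first instance of $B_i$
that maximizes $\langle\bu,\Phi(x)\rangle$.
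Put $\Theta=\{\theta_\bu\mid\bu\in U\}$.
\end{defi}

\begin{defi}[The empirical Rademacher complexity]
For a class $H$ of real functions of bags, let
$\Rdm_S(H)=\frac1m\E\sup_{h\in H}\sum_{i=1}^m\sigma_ih(B_i)$,
where the $\sigma_i$ are independent uniform signs.
\end{defi}

We quote two textbook facts, both valid for arbitrary function classes.

\begin{fact}[\citealp{Koltchinskii02}; Corollary~6.1 of \citealp{Mohri12}]
\label{fact:margin}
Fix $H$, $\rho>0$ and $\delta\in(0,1)$. With probability at least
$1-\delta$, every $g\in\conv(H)$ satisfies
\[
 \calE_D(g)\le\calE_\rho(g)+\frac2\rho\Rdm_S(H)
 +3\sqrt{\frac{\ln(2/\delta)}{2m}} .
\]
\end{fact}

\begin{fact}[\citealp{Sauer72}]\label{fact:sauer}
A class of VC dimension $d$ induces at most
$\sum_{j\le d}\binom nj\le(n+1)^d$ labelings of a set of $n$ points.
\end{fact}

The first lemma gives inequality (\ref{eq:main}).

\begin{lemm}\label{lem:moment}
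$\Rdm_S(H_U)\le R\sqrt{e\,(1+2\dstar\ln|P_S|)/m}$.
\end{lemm}
\begin{proof}
For $\theta=(x_1,\dots,x_m)\in\Theta$, put
$\bs_\theta=\sum_i\sigma_i\Phi(x_i)$. For an integer $p\ge1$,
\[
 \E\|\bs_\theta\|^{2p}
 =\sum_{i_1,\dots,i_{2p}}\E[\sigma_{i_1}\cdots\sigma_{i_{2p}}]
 \prod_{j=1}^p\langle\Phi(x_{i_{2j-1}}),\Phi(x_{i_{2j}})\rangle
 \le(pm)^pR^{2p}.
\]
Indeed, each term is at most $R^{2p}$, and it vanishes unless the $2p$
positions can be split into pairs carrying equal indices.
There are $1\cdot3\cdots(2p-1)\le p^p$ pairings, by the AM--GM inequality,
and $m^p$ ways to assign indices to the pairs.

Since $\sum_i\sigma_ih_\bu(B_i)=\langle\bu,\bs_{\theta_\bu}\rangle
\le\|\bs_{\theta_\bu}\|$, Jensen's inequality gives
\[
 m\,\Rdm_S(H_U)\le\E\max_{\theta\in\Theta}\|\bs_\theta\|
 \le\Bigl(\sum_{\theta\in\Theta}\E\|\bs_\theta\|^{2p}\Bigr)^{1/(2p)}
 \le|\Theta|^{1/(2p)}R\sqrt{pm}.
\]
The labeling of $\pdiff$ by $\bu$ decides every comparison
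$\langle\bu,\Phi(x)\rangle\ge\langle\bu,\Phi(x')\rangle$ with
$x,x'\in P_S$, so it determines $\theta_\bu$.
As $|\pdiff|+1\le|P_S|^2$, Fact~\ref{fact:sauer} gives
$|\Theta|\le|P_S|^{2\dstar}$.
Take $p=1+\lfloor2\dstar\ln|P_S|\rfloor$, so that
$|\Theta|^{1/(2p)}\le\sqrt e$.
\end{proof}

The second lemma turns a margin into a bound on the dimension.

\begin{lemm}\label{lem:cell}
For every cell $I$, the set $V_I$ has the same linear span as $\pdiff$,
and
\[
 \sum_{\bv\in V_I}\langle\bu,\bv\rangle\le2R
 \qquad\text{for all }\bu\in I\cap U .
\]
\end{lemm}
\begin{proof}
If $\bw\perp V_I$, then a line in direction $\bw$ through a point of $I$
stays in $I$. It meets none of the removed hyperplanes, so
$\bw\perp\pdiff$. This proves the first claim.

All $\bu\in I$ sort the distinct points of $\Phi(P_S)$ in the same order,
say $\langle\bu,\ba_0\rangle<\dots<\langle\bu,\ba_n\rangle$.
Each $\bv\in V_I$ is positive on $I$, so it can be written as
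$\ba_t-\ba_s$ with $s<t$. Thus $\bv$ is the sum of the \emph{run} of
consecutive steps $\ba_j-\ba_{j-1}$, $s<j\le t$.

We show that these steps are positive multiples of $\bv$.
By minimality, some $\bw$ satisfies $\langle\bw,\bv\rangle\le0$ and
$\langle\bw,\bv'\rangle>0$ for all other $\bv'\in V_I$.
Moving $\bw$ toward a point of $I$, we may take $\langle\bw,\bv\rangle=0$.
Such vectors $\bw$ form a nonempty relatively open subset of $\bv^\perp$,
contained in the closure of $I$.
Their inner products with the steps of the run are nonnegative and sum to
zero, so they all vanish.
Each step of the run is therefore orthogonal to $\bv^\perp$ and positive
on $I$, that is, a positive multiple of $\bv$.

By minimality again, no two members of $V_I$ are positive multiples of
each other. Hence their runs are disjoint, and
\[
 \sum_{\bv\in V_I}\langle\bu,\bv\rangle
 \le\sum_{j=1}^n\langle\bu,\ba_j-\ba_{j-1}\rangle
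 =\langle\bu,\ba_n-\ba_0\rangle\le2R. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Fact~\ref{fact:margin} and Lemma~\ref{lem:moment} give (\ref{eq:main}),
because $2\sqrt e<4$.

For the remaining claims, recall that the classifiers
$\bb\mapsto\sign\langle\bw,\bb\rangle$ cannot shatter linearly dependent
vectors. Indeed, write a dependence as $\sum_jc_j\bb_j=0$ with some $c_j<0$.
A vector $\bw$ realizing the labels $\sign(c_j)$ would give
$\sum_jc_j\langle\bw,\bb_j\rangle>0$, which is impossible.
In particular, $\dstar\le r$, where $r$ is the dimension of the span of
$\pdiff$.

(i) We may assume $r\ge1$ and $\mu^*>0$. Take a cell $I$ that meets $U$.
By Lemma~\ref{lem:cell}, $|V_I|\ge r$, and so
$\min_{\bv\in V_I}\langle\bu,\bv\rangle\le2R/r$ for all $\bu\in I\cap U$.
Thus $\dstar\le r\le2R/\mu^*$. The quadratic bound follows from $r\le r^2$.

(ii) Here $r\le\ell$.

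(iii) For $\bu=\Phi(z)$ and $\bv=\Phi(x)-\Phi(x')$,
\[
 \langle\bu,\bv\rangle\ge0
 \iff\|z-x\|_2\le\|z-x'\|_2
 \iff\bigl\langle(z,1),\ (2(x-x'),\,\|x'\|_2^2-\|x\|_2^2)\bigr\rangle\ge0 .
\]
A shattered subset of $\pdiff$ therefore yields equally many linearly
independent vectors in $\Real^{\ell+1}$, so $\dstar\le\ell+1$.
\end{proof}

\noindent\textbf{Remark.}
In (iii), ``decreasing'' is meant strictly, as in the original proof,
which identifies the most similar instances with the nearest ones.
If the kernel is only nonincreasing, (\ref{eq:main}) still holds with
$\ell+1$ in place of $\dstar$.
To see this, select from each bag the first instance nearest to $z$.
It is still a maximizer, and the selection is determined by the signs of
the inner products in $\Real^{\ell+1}$ displayed above.
Fact~\ref{fact:sauer} gives $|\Theta|\le|P_S|^{2(\ell+1)}$, and the rest of
the proof of Lemma~\ref{lem:moment} is unchanged.

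\end{document}
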